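\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE A Queue-by-Queue Proof of the Price Switching\\[4pt]
Bounds for Internalizing and Regular Traders}\\[16pt]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\noindent\textbf{Abstract.} Li (2014) compared mixed trading strategies with
price switching strategies in a limit order book with Brownian best queues. The
comparison rests on a replication lemma whose three-page construction is omitted
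there. This paper gives a short and complete proof of the comparison theorem. In
particular, an internalizing trader who pays no premium loses nothing by using
only price switching strategies. The proof postpones all trades against a queue
to the last possible moment, by one explicit formula. We assume bounded
intensities and a reward that is linear in cash, continuous in the inventory and
of quadratic growth. A few printed formulae of the model conflict with each other
or with its verbal description, and we list the readings adopted.

\medskip
\noindent\textbf{Keywords and Phrases:} Limit order book, internalization,
singular control, optimal switching.

\section{Introduction}

\subsection{Overview}

In an event-driven model of a limit order book, a quote moves when the best queue
is exhausted or when a better order arrives. Models of this kind are studied in
Cont and de Larrard (2013) and Cont, Kukanov and Stoikov (2014). They suggest
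that a trader might act only when a quote moves. Jacquier and Liu (2017) take
this as an assumption in a liquidation problem. In a different setting, Guo and
Tomecek (2008) relate singular control to optimal switching.

Li (2014) asks what such a restriction costs. A \emph{mixed} strategy may trade
continuously and in blocks, whereas a \emph{price switching} strategy acts only
at price changes, at order arrivals and at the horizon. The trader is either
\emph{regular} or \emph{internalizing}. The latter may still trade at the old
quote when a better one arrives, for a premium of $\epsilon$ per share. Li's
Theorem 5.1 gives eight relations among the resulting values, from which it
follows that the switching values bound the mixed values from both sides.

Seven of the relations come from the definitions. The remaining one says that at
$\epsilon=0$ an internalizing trader gains nothing from mixed strategies. Li
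derives it from a pathwise replication lemma (Lemma 5.2 there), and omits the
construction because it takes three pages. We know of no other proof.

\subsection{This paper}

We prove all eight relations without using any result of Li (2014). The argument
follows queues instead of time intervals. Every queue has a fixed price, so at
zero premium it does not matter when its shares are taken. Moreover, given the
order flow, the price path determines how many shares each queue has to offer. A
switching trader can therefore leave a queue untouched for as long as it is the
best one, and then settle it in a single trade. His queue is never shorter than
that of the mixed trader, so it cannot run out too early.

This gives the three-line formula \eqref{eq:u}. It handles each side of the book
separately, and continuous and block trades alike. The same count of shares
proves that the values are finite, for which Li uses renewal theory and the
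Burkholder--Davis--Gundy inequality.

The model, the theorem and the plan of replicating a strategy while keeping its
prices are Li's, as is the use of fractional switches for that purpose. The
omitted construction may well postpone trades too. What we add is the explicit
control, its verification by a balance for each queue, and a passage to the limit
that is needed because exact replication with the same prices can fail (Remark
\ref{rmk:eta}). Li's later results on dynamic programming and computation are not
treated here.

Section \ref{sec:book} describes the book. Sections \ref{sec:mix} and
\ref{sec:swt} set up the two control problems, and Subsection \ref{sec:read}
compares them with Li's printed formulae. Section \ref{sec:main} proves the
theorem.

\section{The dynamics of the book}\label{sec:book}

Fix a horizon $T>0$ and constants $\sigma^i,\Delta^i,Q_0^i>0$ for $i=a,b$ (ask
and bid). Prices are integers, starting from $P_0^a>P_0^b$. Two integers
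$\underline p^b<\bar p^a$ are the \emph{trading limits}: in the displayed book
the trader buys only below $\bar p^a$ and sells only above $\underline p^b$. The
book is driven by Brownian motions $W^i$ and counting processes $N^i$, and the
dark pool by counting processes $H^i$.

\subsection{Queues and executions}\label{sec:exec}

To describe both sides at once, put
\[
(P,\bar p)=(P^a,\bar p^a)\ \text{ on the ask side},\qquad
(P,\bar p)=(-P^b,-\underline p^b)\ \text{ on the bid side},
\]
and drop the other superscripts. A sale at price $p$ is thus recorded as
\emph{taking} a share at the level, or cost, $-p$. We set $P(0-)=P_0$ and
$Q(0-)=Q_0$.

There is one queue at each of the levels $P,P+1,\dots$. The \emph{best} queue, at
level $P$, holds $Q$ shares, and every other queue holds $\Delta$ shares. Apart
from the trader's orders, the best queue changes by $\sigma\,dW$ and the others
do not change. A jump of $N$ at time $t$, called an \emph{arrival}, adds a queue
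of $\Delta$ shares at level $P(t-)-1$. The trader's orders take the cheapest
shares first, and the cheapest queue left non-empty is the best one.

Explicitly, write $p=P(t-)$, $q=Q(t-)$ and $n=N(t)-N(t-)$. If the trader takes
$x\ge0$ shares at time $t$ and $y=x-n\Delta$, then
\begin{equation}\label{eq:rule}
(P(t),Q(t))=\begin{cases}
(p-1,\,-y), & y<0,\\
(p,\,q-y), & 0\le y<q,\\
(p+k,\,q+k\Delta-y),\quad k=1+\lfloor (y-q)/\Delta\rfloor, & y\ge q.
\end{cases}
\end{equation}
Thus $Q(t)>0$ at all times. In the first case we say that the old best queue is
\emph{overtaken}. It is withdrawn, and a new queue of $\Delta$ shares takes its
place at level $p$. Just before the withdrawal, an internalizing trader may take
a fraction $\beta(t)\in[0,1]$ of its $q$ shares, at the cost $p+\epsilon$ each.
This has no effect on $(P,Q)$.

\subsection{The probability model}

The intensities of $N^i$ and $H^i$ are functions $\theta^i$ and $\lambda^i$ of
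the spread $P^a(t-)-P^b(t-)$.

\begin{assump}\label{as:int}
The functions $\theta^i,\lambda^i$ are non-negative and bounded, and
$\theta^i(1)=0$.
\end{assump}

Since the spread is controlled, we use the usual weak formulation. Under a
reference measure $\prob_0$, let the six driving processes be independent, the
$W^i$ standard Brownian and the others Poisson of rate one. Let $\mathscr F$ be
their augmented filtration. We discard the null set on which $N^a$ and $N^b$ jump
together, or one of them jumps at $0$ or $T$. A strategy determines the prices
path by path, and is evaluated under the measure $\prob$ given by
\begin{equation}\label{eq:dens}
\frac{d\prob}{d\prob_0}=\prod_{J\in\{N^a,N^b,H^a,H^b\}}
\Big(e^{\int_0^T(1-\ell_J(s))\,ds}\prod_{s\le T:\,J(s)\ne J(s-)}\ell_J(s)\Big).
\end{equation}
Here $\ell_J(s)$ is the intensity function of $J$ evaluated at $P^a(s-)-P^b(s-)$,
and is zero if that spread is not positive. For bounded predictable
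$\ell_J\geq0$, Girsanov's theorem says that $\prob$ is a probability under which
each $J$ has intensity $\ell_J$ and the $W^i$ remain Brownian (see Br\'emaud,
1981, Chapter VI, for the change of intensities). The spread stays positive under
$\prob$. Note that strategies with the same prices have the same measure $\prob$.

\subsection{The dark pool}

A \emph{hidden order strategy} is a pair $h=(h^a,h^b)$ of adapted c\`adl\`ag
$\{0,1\}$-valued processes such that $h^ah^b=0$, $h^a=0$ on
$\{P^b\ge\bar p^a\}$, and $h^b=0$ on $\{P^a\le\underline p^b\}$. Its inventory
and cash are
\begin{align*}
I^h(t)&=\Delta^a\int_0^th^a(s-)\,dH^a(s)-\Delta^b\int_0^th^b(s-)\,dH^b(s),\\
C^h(t)&=-\int_0^t\tfrac12\big(P^a(s)+P^b(s)\big)\,dI^h(s).
\end{align*}
The admissibility of $h$ and the processes $I^h,C^h$ depend on the trades in the
displayed book only through the prices.

\section{The problem with mixed strategies}\label{sec:mix}

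\subsection{Strategies and reward}

\begin{defn}
The set $\mathscr Z^{int}$ consists of the strategies
$Z=(Z^a,Z^b,\beta^a,\beta^b)$ with the following properties on each side.

(1) The cumulative order $Z^i$ is adapted, c\`adl\`ag and non-decreasing, with
$Z^i(0-)=0$.

(2) The fraction $\beta^i$ is progressively measurable, lies in $[0,1]$, and
vanishes except when a queue is overtaken.

(3) No share is taken from a queue at level $\bar p$ or higher.

\noindent The subset $\mathscr Z^{reg}$ is defined by $\beta^a=\beta^b=0$.
\end{defn}

On one side, again without superscripts, the book is built recursively. We have
$dQ=\sigma\,dW-dZ$ until the next arrival or the next time with
$Q(t-)\le Z(t)-Z(t-)$, and then \eqref{eq:rule} applies with $x=Z(t)-Z(t-)$.
These times cannot accumulate. Indeed, if $s<t$ are consecutive price rises with
no arrival in $[s,t]$, then the c\`adl\`ag process $Z-\sigma W$ gains at least
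$\Delta$ from $s-$ to $t$.

Let $X^i$ be the total number of shares taken on side $i$ during $[0,T]$, and let
$K^i$ be their cost without premium, each share being counted at the level of its
queue. Let $B\ge0$ be the number of shares taken through $\beta^a$ and $\beta^b$.
Given initial holdings $I_0,C_0$ and constants $r^C>0$, $r^I\in\mathbb R$, the
terminal inventory, cash and reward are
\begin{equation}\label{eq:reward}
\begin{gathered}
I=I_0+I^h(T)+X^a-X^b,\qquad C=C_0+C^h(T)-K^a-K^b-\epsilon B,\\
\xi=r^CC+r^IF\big(I,P^a(T),P^b(T)\big).
\end{gathered}
\end{equation}

\begin{assump}\label{as:F}
The function $F:\mathbb R\times\mathbb Z^2\to\mathbb R$ is continuous in its
first argument, and there is a constant $r^F$ such that
$|F(z,p^a,p^b)|\le r^F(1+z^2+(p^a)^2+(p^b)^2)$ whenever $p^b\le p^a$.
\end{assump}

Li requires a local Lipschitz bound in $z$, where continuity is enough for us.
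The values $V^{mix,int}(\epsilon)$ and $V^{mix,reg}$ are the suprema of $\E[\xi]$
over all $h$ and all $Z$ in $\mathscr Z^{int}$ and $\mathscr Z^{reg}$
respectively.

\subsection{A balance for each queue}

Fix one side and a time $t$. Call a queue \emph{exposed} if it has been emptied,
has been overtaken, or is now the best. Its \emph{remainder} in these three cases
is respectively
\[
0,\qquad (1-\beta(s))Q(s-)\ \text{ if overtaken at time }s,\qquad Q(t).
\]
Its \emph{supply} is its initial size plus the increment of $\sigma W$ over the
period in which it has been the best. In particular, the supply of the present
best queue is
\begin{equation}\label{eq:G}
G(t)=\Delta+\sigma\big(W(t)-W(\tau)\big),
\end{equation}
where $\tau$ is the last time in $[0,t]$ at which $P$ changed. If there is no
such time, $G(t)=Q_0+\sigma W(t)$.

\begin{lem}\label{lem:bal}
Whether or not the trading limits are respected, every exposed queue satisfies
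\begin{equation}\label{eq:bal}
\text{shares taken}=\text{supply}-\text{remainder},
\end{equation}
and nothing has been taken from any other queue. In particular $0<Q\le G$. The
paths of $P$, $N$ and $W$ determine the exposed queues, their levels, their
supplies, and which of the three cases each belongs to.
\end{lem}

\pf A queue changes only through trades and, while it is the best, through
$\sigma W$. This is \eqref{eq:bal}. By \eqref{eq:rule}, the best queue changes
exactly when $P$ does. A rise at time $s$ empties the queues at levels
$P(s-),\dots,P(s)-1$. A queue arriving at time $s$ is emptied at once if
$P(s)\ge P(s-)$, and otherwise overtakes the best queue. \eop

\section{The problem with price switching}\label{sec:swt}

\subsection{Switching controls and step strategies}

A switch at time $t$ is described on each side by a number $u\ge-1$. With $p,q,n$
as in \eqref{eq:rule} and $\{u\}=u-\lfloor u\rfloor$, it acts as follows.
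\begin{equation}\label{eq:table}
\begin{array}{c|c|c|c}
 & \text{order }x & \text{fraction }\beta & (P(t),Q(t))\\ \hline
-1\le u<0 & 0 & 1+u & (p-1,\ \Delta)\\
0\le u<1 & n\Delta+uq & 0 & (p,\ (1-u)q)\\
u\ge1 & n\Delta+q+(u-1)\Delta & 0 & (p+\lfloor u\rfloor,\ (1-\{u\})\Delta)
\end{array}
\end{equation}
In each case the price moves by $\lfloor u\rfloor$. Put $D^{int}=[-1,1]$ and
$D^{reg}=\{-1,0,1\}$.

\begin{defn}\label{def:swt}
For $j=int,reg$, a control $\alpha\in\mathscr A^j$ consists of stopping times
$0\le S_1<S_2<\cdots$ in $[0,T]$ and $\mathscr F_{S_m}$-measurable switches
$(u_m^a,u_m^b)$. There is no trade at other times, and the following conditions
hold.

(1) The switching times include $T$, all arrival times, and all times at which a
best queue runs out. At a switching time other than an arrival time or $T$, we
have $(u^a,u^b)\ne(0,0)$.

(2) On each side, $u\in[0,\infty)$ at time $T$. Before $T$, we have
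$u\in D^j\cup\{2,3,\dots\}$ if $n=1$, and $u\in\{0,1,2,\dots\}$ if $n=0$.

(3) Every switch leaves $Q(t)>0$ and takes no share from a queue at level
$\bar p$ or higher.
\end{defn}

There are only finitely many switches. Apart from those at arrivals and at $T$,
each one raises $P$ on some side. A price falls only at arrivals, and above
$\bar p$ each rise requires the continuous process $\sigma W$ to fall by
$\Delta$.

The \emph{step strategy} $Z_\alpha$ is the pure jump strategy with the orders $x$
and fractions $\beta$ of \eqref{eq:table}, and
$\mathscr S^j=\{Z_\alpha:\alpha\in\mathscr A^j\}$. Taking suprema of $\E[\xi]$
over all $h$ and over $\mathscr A^j$ defines $V^{swt,int}(\epsilon)$ and
$V^{swt,reg}$. Using $\mathscr S^j$ instead defines $V^{stp,int}(\epsilon)$ and
$V^{stp,reg}$.

\begin{lem}\label{lem:step}
If $\alpha\in\mathscr A^j$, then $Z_\alpha\in\mathscr Z^j$, and the two produce
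the same book and the same trades.
\end{lem}

\pf Substituting $y=-\Delta$, $y=uq$ and $y=q+(u-1)\Delta$ in \eqref{eq:rule}
gives the last column of \eqref{eq:table}; in the second row $q>0$ by condition
(3). Between switches there is no trade, arrival or depletion. Condition (3) also
gives the trading limits. For $j=reg$ the only negative switch is $u=-1$, which
has $\beta=0$. \eop

\subsection{Finiteness of the values}

Put $Y=1+\sum_{i=a,b}\big(N^i(T)+H^i(T)+\sup_{t\le T}|W^i(t)|\big)$. We write $c$
for constants that depend on the model but not on the strategy or on $\epsilon$.

\begin{lem}\label{lem:bound}
For every $Z\in\mathscr Z^{int}$ and every $h$, we have
$|\xi|\le c(1+\epsilon)Y^4$ $\prob$-almost surely, and $\E[Y^4]\le c$.
\end{lem}

\pf Consider one side. Every supply is at most $cY$. Initially there are
$(\bar p-P_0)^+$ queues below $\bar p$, and each arrival creates at most two new
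queues. Hence $X\le cY^2$.

Now sum \eqref{eq:bal} over the queues exposed by time $t$. Their periods as best
queue partition $[0,t]$. Each of the levels $P_0+1,\dots,P(t)$ contributes a
queue of initial size $\Delta$. At most $N(T)+1$ remainders are non-zero, and
none exceeds its supply. Therefore
\[
\Delta\,(P(t)-P_0)+\sigma W(t)\le X+(N(T)+1)\,cY.
\]
Since also $P\ge P_0-N(T)$, we get $\sup|P|\le cY^2$. It follows that
$|I|\le cY^2$ and $|C|\le c(1+\epsilon)Y^4$, and Assumption \ref{as:F} bounds
$\xi$.

Finally, if $\kappa\ge1$ bounds the intensities, the density \eqref{eq:dens} is
at most $e^{4T}\kappa^Y$. Under $\prob_0$ all exponential moments of $Y$ are
finite. \eop

\subsection{Comparison with the printed model}\label{sec:read}

Rule \eqref{eq:rule} contains Li's formula for the price change $\mu^i$, and
\eqref{eq:table} encodes Li's share and cost functions $g^i$ and $f^i$. When
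$q>0$, Definition \ref{def:swt} allows exactly the switches in Li's sets
$\mathscr U^j$. We have made explicit the probability model and the regularity of
$\beta$ and $h$. We allow trades at time $0$ in both problems, and we define $F$
for all integer prices because the bid is not bounded below. In four places the
printed formulae need a reading.

\medskip
(a) The trading limits refer to the price of each share, as in Li's verbal
description and in the sets $\mathscr U^j$. Li's Definition 3.1 tests the quote
after the trade instead. Taken literally, that would exclude some step strategies
from $\mathscr Z^j$ and would allow internalization at the price $\bar p^a$.

(b) A queue that runs out moves the price even beyond the trading limits, as in
Li's uncontrolled book. The sets $\mathscr U^j$ omit this forced move.

(c) Each share is paid at the level of its queue, and each arrival brings
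$\Delta$ shares. This corrects a sign in each of the two bid-side cash formulae,
and a missing $\Delta$ in the volume equation when an arrival coincides with a
rise.

(d) In both problems the premium is paid on the shares taken through $\beta$.
Li's $f^i$ also charges it at an arrival with $0<u<1$, although Li's cash formula
for the same trade as a step strategy does not. Keeping this extra charge could
only lower $V^{swt,int}(\epsilon)$ for $\epsilon>0$. For those $\epsilon$,
relation (2) below would read ``$\le$''. The other seven relations and
Proposition \ref{prop:bounds} would hold with the same proofs.

\section{Comparison of mixed and switching strategies}\label{sec:main}

\begin{thm}[Li, 2014, Theorem 5.1]\label{thm:main}
In the model of Sections \ref{sec:book}--\ref{sec:swt}, under Assumptions
\ref{as:int} and \ref{as:F}, all six values are finite, and for every
$\epsilon\ge0$,
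\[
\begin{array}{ll}
(1)\ V^{swt,reg}=V^{stp,reg}; &
(2)\ V^{swt,int}(\epsilon)=V^{stp,int}(\epsilon);\\[2pt]
(3)\ V^{stp,reg}\le V^{mix,reg}; &
(4)\ V^{stp,int}(\epsilon)\le V^{mix,int}(\epsilon);\\[2pt]
(5)\ V^{mix,reg}\le V^{mix,int}(\epsilon);\qquad &
(6)\ V^{swt,reg}\le V^{swt,int}(\epsilon);\\[2pt]
(7)\ V^{mix,int}(0)=V^{stp,int}(0); &
\end{array}
\]
and {\rm(8)} the functions $V^{swt,int}$ and $V^{mix,int}$ are non-increasing in
$\epsilon$.
\end{thm}

Relation (7) uses the next lemma, which is proved in Subsection \ref{sec:post}.

\begin{lem}\label{lem:post}
Let $Z\in\mathscr Z^{int}$ and $0<\eta<1$. There is a control
$\alpha_\eta\in\mathscr A^{int}$ with the same prices as $Z$ on $[0,T]$ and the
following property. From each overtaken queue it takes $1-\eta$ times as many
shares in total as $Z$, and from every other queue exactly as many.
\end{lem}

\noindent\textbf{Proof of Theorem \ref{thm:main}.} Lemmas \ref{lem:step} and
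\ref{lem:bound} give finiteness, and Lemma \ref{lem:step} gives (1)--(4).
Relations (5) and (6) hold because $\mathscr Z^{reg}\subset\mathscr Z^{int}$ and
$\mathscr A^{reg}\subset\mathscr A^{int}$, and regular strategies have $B=0$.
Relation (8) holds because $\epsilon$ enters the problems only through the term
$-r^C\epsilon B$ of $\xi$.

For (7), let $\epsilon=0$ and fix a mixed pair $(Z,h)$ with reward $\xi$. Since
$\alpha_\eta$ has the same prices as $Z$, the pair $(\alpha_\eta,h)$ is
admissible and has the same $I^h$, $C^h$ and $\prob$. Call its reward $\xi_\eta$.
On each path only finitely many queues are exposed, so as $\eta\downarrow0$ the
totals $X^i$ and $K^i$ of $\alpha_\eta$ tend to those of $Z$. By
\eqref{eq:reward} and the continuity of $F$, we have $\xi_\eta\to\xi$. Lemma
\ref{lem:bound} allows dominated convergence, so
\[
\E[\xi]=\lim_{\eta\downarrow0}\E[\xi_\eta]\le V^{swt,int}(0)=V^{stp,int}(0).
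\]
Take the supremum over $(Z,h)$ and combine with (4). \eop

\begin{prop}[Li, 2014, Proposition 5.1]\label{prop:bounds}
Under the same assumptions, for every $\epsilon\ge0$,
\begin{gather*}
V^{swt,reg}\le V^{mix,reg}\le V^{swt,int}(0),\\
V^{swt,int}(\epsilon)\le V^{mix,int}(\epsilon)\le V^{mix,int}(0)=V^{swt,int}(0).
\end{gather*}
\end{prop}

\pf The lower bounds follow from (1)--(4). The rest follows from (5), (8), (7)
and (2). \eop

\subsection{Postponing the trades}\label{sec:post}

\noindent\textbf{Proof of Lemma \ref{lem:post}.} The processes $P,Q,G,\beta$
below are those of $Z$. Switch whenever $P^a$ or $P^b$ changes, at every arrival,
and at $T$. These are stopping times, finite in number on each path. At such a
time $t$, on each side, let $k=P(t)-P(t-)$ and choose
\begin{equation}\label{eq:u}
u=\begin{cases}
k, & t<T,\ k\ge0,\\
-1+(1-\eta)\rho, & t<T,\ k=-1,\\
k+1-Q(T)/G(T), & t=T,
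\end{cases}
\end{equation}
where $\rho=1-(1-\beta(t))Q(t-)/G(t-)$, or $\rho=0$ if $G(t-)=0$. This uses only
information available at the switching time.

\emph{Prices.} Since $0<Q\le G$, we have $\rho\in[0,1]$ and
$Q(T)/G(T)\in(0,1]$. Hence $\lfloor u\rfloor=k$ in all three cases, and the
control reproduces the prices of $Z$. As $k=-1$ occurs only at an arrival,
condition (2) of Definition \ref{def:swt} holds.

\emph{Best queue.} By \eqref{eq:table}, a switch before $T$ leaves the best queue
unchanged if $k=0$, and makes its size $\Delta$ otherwise. So by \eqref{eq:G} the
best queue of the switching trader has size $G(t)>0$ for all $t<T$. In particular
it never runs out between switching times, and condition (1) holds. The final
switch leaves $(1-\{u\})G(T)=Q(T)>0$ shares.

\emph{Shares taken.} By Lemma \ref{lem:bal}, the two traders expose the same
queues, with the same supplies. Their remainders agree for each emptied queue,
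being $0$, and for the last best queue, being $Q(T)$. By \eqref{eq:bal} they take
the same number of shares from each of these queues. From a queue overtaken at
time $t$, the mixed trader takes in total
\[
G(t-)-(1-\beta(t))Q(t-)=\rho\,G(t-),
\]
while the switching trader takes $(1+u)G(t-)=(1-\eta)\rho\,G(t-)$. In particular
he takes nothing from a queue that $Z$ leaves alone. So he respects the trading
limits, and condition (3) holds. \eop

\begin{rmk}\label{rmk:eta}
The parameter $\eta$ cannot be dispensed with. A switch that lets the price fall
has $u<0$, so it cannot take the whole of an overtaken queue.

For example, suppose that $P_0^a<\bar p^a$ and $\theta^a(P_0^a-P_0^b)>0$. Let
$Z^a=Z^b=\beta^b=0$, and let $\beta^a=1$ whenever this is allowed. With positive
probability there is exactly one ask arrival, it overtakes the initial queue
while that queue is non-empty, and $P^a(T)\ge\bar p^a$. On this event, a
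switching control with the same prices buys nothing from the emptied queues, by
\eqref{eq:bal}, and nothing from the last queue, by the trading limit. It buys
only part of the overtaken queue, so it ends with a smaller inventory than $Z$.

Thus the exact replication with equal prices asserted in Section 5 of Li (2014)
can fail. The equality of the values is not affected.
\end{rmk}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale
Dynamics}. Springer, New York.
\item Cont, R., Kukanov, A. and Stoikov, S. (2014). The price impact of order
book events. \emph{Journal of Financial Econometrics} 12, 47--88.
\item Cont, R. and de Larrard, A. (2013). Price dynamics in a Markovian limit
order market. \emph{SIAM Journal on Financial Mathematics} 4, 1--25.
\item Guo, X. and Tomecek, P. (2008). Connections between singular control and
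optimal switching. \emph{SIAM Journal on Control and Optimization} 47, 421--443.
\item Jacquier, A. and Liu, H. (2017). Optimal liquidation in a Level-I limit
order book for large-tick stocks. arXiv:1701.01327.
\item Li, Q. (2014). Facilitation and internalization optimal strategy in a
multilateral trading context. arXiv:1404.7320.
\end{list}

\end{document}
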